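# Web Communities Are Hard to Find, Even When They Are Pronounced

Claude

*Autonomous unpublished manuscript*

**Abstract**

A community is a set of nodes each of which has at least half of its links inside the set. Flake, Tarjan and Tsioutsiouliklis showed that partitioning a graph into communities is NP-complete. We show that the difficulty persists when the graph has very strong community structure. For every fixed ε > 0 and every fixed power of two k ≥ 2, it is NP-hard to distinguish two kinds of simple unweighted graphs. In the first, all nodes but three fall into k sets of equal size, in which every node has a 1 − ε fraction of its links inside its own set. In the second, every community contains more than half of the nodes. It follows that finding any partition into two communities is NP-hard, even if there is one in which every node keeps a 1 − ε fraction of its links. The threshold of one half is exact: for p < 1/2 and ε ≤ (1 − 2p)²/16, the same promise lets us find, in polynomial time, a two-part partition in which every node keeps a p fraction of its links.

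## 1 Introduction

Link structure alone often reveals which nodes of a network belong together. Flake, Lawrence and Giles [11] made this precise by asking that every member of a Web community have more links to members than to non-members. Expansion and conductance are averages over a set, whereas this condition gives a guarantee to each node.

Flake, Tarjan and Tsioutsiouliklis [12] proved that partitioning a weighted graph into communities is NP-complete. Their cut clustering algorithm avoids the difficulty by attaching an artificial sink to all nodes and taking minimum cuts, which meet the condition at every node except possibly the source. In their hard instances, however, some nodes meet the condition only barely. This leaves open the case that motivates the definition. Suppose that the graph consists of groups in which every node has 99% of its links inside its own group. Can we then find communities, if only ones in which every node has 50% of its links inside?

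We prove that we cannot, unless P = NP. The graph may be covered, apart from three nodes, by an arbitrarily large constant number of such groups of equal size. It is still NP-hard to find a single community containing at most half of the nodes. In contrast, a partition into two parts with any target below 50% can be found efficiently once the promise is strong enough.

The artificial sink is a central tool in the proof. A community containing a sink is large because the sink is adjacent to everything. A community avoiding the sinks must overcome a small pull at every node, and we amplify this pull into a system of logical implications. We then construct systems in which it is NP-hard to tell whether the implications force every such community to spread almost everywhere.

Section 2 gives definitions. Section 3 reviews earlier work, states the main theorem and reduces it to a statement about systems of implications, which Section 4 proves. Section 5 gives the algorithm for targets below one half, and Section 6 closes with the limitations of the results.

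## 2 Basic Definitions and Notation

### 2.1 Communities

Let G(V, E) be an undirected graph with n nodes, no loops and no isolated nodes. Edges have weight 1 except in Section 5. We write w(u, S) for the weight of the edges from u to S, and d(u) = w(u, V). The value of a cut is c(S, V − S), and vol(S) = Σ_{u∈S} d(u).

A non-empty set S is a *p-community* if

$$w(u,S)\ \ge\ p\cdot d(u)\qquad\text{for all }u\in S. \tag{1}$$

A *community* is a 1/2-community. A union of p-communities is a p-community.

The Web communities of [11, 12] require strict inequality in (1) with p = 1/2, while the appendix of [12] allows ties. Every Web community is a community, and every p-community with p > 1/2 is a Web community. Our hardness results therefore apply to both definitions.

### 2.2 Rule Systems

A *rule system of arity g* consists of a finite set Q of *items*, a probability distribution μ on Q, and a list of *rules* (x; y₁, …, y_g). The item x is the *head* of the rule. The items y₁, …, y_g, which need not be distinct, form its *body*.

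A set B ⊆ Q is *closed* if it is non-empty and every rule with its head in B has at least one body item in B. A k-coloring of Q is *robust* if, in every rule, at most one index i has y_i colored differently from x. It is *balanced* if every color class has |Q|/k items and measure 1/k.

Robust colorings will give pronounced communities, and arbitrary communities will give closed sets.

## 3 Hardness of Finding Communities

### 3.1 Background and Related Work

Partitions into two communities are also called satisfactory partitions [14] or internal partitions [4], and p-communities are the cohesive sets of Morris [19]. Stiebitz [22] showed that every graph without isolated nodes can be split so that each node u has at least ⌊(d(u) − 1)/2⌋ neighbors on its own side. Thus the condition can always be met up to one edge per node. For exact existence in regular graphs, see [4, 18].

The closest earlier results are the NP-completeness theorem of [12] and that of Bazgan, Tuza and Vanderpooten [5] for unweighted graphs. Bouquet, Delbot and Picouleau [7] study the problem of maximizing the worst fraction over all nodes. For the related problem of separating two given nodes while minimizing the largest cut weight at a node, Charikar, Gupta and Schwartz [8] give an O(√n)-approximation. Kalhan, Makarychev and Zhou [15] rule out factors below 2 for it. None of these results excludes finding 1/2-communities when (1 − ε)-communities exist. Our theorem can be viewed as a node-by-node analogue of the small-set expansion hypothesis [20], although it does not imply that hypothesis.

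We borrow several tools from the theory of probabilistically checkable proofs. Decoding through a maximal family of disjoint sets follows Austrin, Guruswami and Håstad [3]. The use of Friedgut's theorem follows Dinur and Safra [10], and hiding one projection among many copies is Khot's smoothing device [16]. Decoding along random curves builds on Beaver and Feigenbaum [6], and repeated encoding on Arora and Safra [2]. The propagation in our graph gadget is threshold contagion in the sense of [19].

### 3.2 The Main Theorem

**Theorem 3.1** *Fix 0 < ε < 1/2 and a power of two k ≥ 2. For a simple unweighted graph G, it is NP-hard to distinguish the following cases.*

* *Yes: all nodes but three can be partitioned into k (1 − ε)-communities of equal size.*
* *No: every community of G has more than n/2 nodes.*

*This holds for graphs in which the three exceptional nodes are adjacent to all other nodes, and every other node has degree O(1/ε²).*

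In the No case any two communities intersect. This gives a gap version of the problem PARTITION INTO COMMUNITIES of [12].

**Corollary 3.2** *Fix 0 < ε < 1/2.*

*(a) For every fixed integer k ≥ 2, it is NP-hard to distinguish graphs that can be partitioned into k (1 − ε)-communities from graphs with no two disjoint communities.*

*(b) For every fixed p > 1/2 and power of two k ≥ 2, it is NP-hard to distinguish bounded-degree graphs that can be partitioned into k (1 − ε)-communities of equal size from those in which every p-community has more than half of the nodes.*

We derive both statements from the following theorem, which is proved in Section 4.

**Theorem 3.3** *Fix g ≥ 2, a power of two k ≥ 2, and 0 < η < 1. It is NP-hard to distinguish rule systems of arity g that have a balanced robust k-coloring from those in which every closed set has measure at least 1 − η. The values of μ may be assumed to have a polynomially bounded common denominator.*

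### 3.3 The Expanded Graph

Let g = ⌈2/ε⌉ and h = (2g + 1)(g + 1). A *spindle* is a sequence of independent sets, called *layers*, of sizes

$$g+1,\ g+2,\ \dots,\ h-1,\ h,\ h-1,\ \dots,\ g+2,\ g+1,$$

with all edges between consecutive layers. It has 4g(g + 1) + 1 layers. The middle layer is its *hub* and the two end layers are its *tips*. Let s be the number of nodes in a spindle, and set η = 1/(s + 6).

Take a rule system from Theorem 3.3. Choose R ≥ 2 so that every item is the head of at most R rules and occurs at most R times in bodies, counting repetitions. Choose an integer Λ ≥ R|Q|/η for which all Λμ(x) are integers. Both numbers can be polynomially bounded. Give item x exactly R + Λμ(x) spindles, arranged in a cyclic order. The total number of spindles is m = R|Q| + Λ.

Each tip *listens* to a list of g spindles. This means that every node of the tip is joined, for each entry of the list, to one hub node of that spindle. The lists are as follows.

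1. The left tip of each spindle listens to the next spindle of the same item, repeated g times.
2. Each rule (x; y₁, …, y_g) is assigned its own spindle of x, whose right tip listens to spindles of y₁, …, y_g. Over all rules, no spindle is used for more than one body occurrence.
3. Every remaining right tip has the same list as the left tip of its spindle.

A hub receives at most 2g(g + 1) + (g + 1) = h edges in this way. We place them so that each hub node receives at most one. Finally, we add three *artificial sinks*, adjacent to each other and to all other nodes. The result is a simple graph G with n = ms + 3 nodes.

A node in a non-hub layer of size j has j + 1 *inner* neighbors, in the next layer towards the hub. It also has j − 1 *outer* neighbors, which lie in the preceding layer or, for a tip, in the hubs it listens to. Its degree is therefore 2j + 3. A hub node has degree 2h + 1 or 2h + 2.

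We analyze G in three lemmata.

**Lemma 3.4** *If the rule system has a balanced robust k-coloring, then G is a Yes instance.*

**Proof.** Give each spindle the color of its item. Every color receives m/k spindles. A hub node has at most one edge to another spindle. By robustness, a tip node has at most one edge to a spindle of another color. Hence every non-sink node has at most four neighbors outside its color class, counting the sinks. Its degree is at least 2g + 5 ≥ 4/ε. ■

Now let S be a community that contains no sink. Call a spindle *active* if its hub meets S.

**Lemma 3.5** *Every layer of an active spindle meets S. Moreover, the active spindles are exactly the spindles of the items in some closed set.*

**Proof.** A node of S in a non-hub layer of size j has at least j + 2 neighbors in S, so one of its outer neighbors is in S. A hub node of S has at least h + 1 neighbors in S. At least h of these lie in the two adjacent layers, each of size h − 1, so both layers meet S.

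Following outer neighbors from a non-hub node of S leads to a tip and then to a hub. Thus some spindle is active. The same observations show that all layers of an active spindle meet S, and that each of its tips listens to at least one active spindle.

By the left tips, if one spindle of an item is active, then all are. By the right tips, the items with active spindles form a closed set. ■

**Lemma 3.6** *S contains at least s/2 + 3 nodes of every active spindle.*

**Proof.** Number the layers L₁, L₂, … in order. If L_i is not a tip, then

$$|S\cap(L_{i-1}\cup L_{i+1})|\ \ge\ \tfrac12\,|L_{i-1}\cup L_{i+1}|+1. \tag{2}$$

Indeed, L_i meets S, so the counts in the preceding proof give at least j + 2 out of 2j nodes for a non-hub layer of size j. For the hub they give at least h out of 2(h − 1).

Pair L_{4a+1} with L_{4a+3}, and L_{4a+2} with L_{4a+4}, for 0 ≤ a < g(g + 1). These pairs cover all layers except the last, which has g + 1 nodes. Summing (2) over the pairs gives at least (s − g − 1)/2 + 2g(g + 1) ≥ s/2 + 3 nodes of S. ■

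**Proof of Theorem 3.1.** The Yes case is Lemma 3.4. Suppose that every closed set has measure at least 1 − η, and let S be a community.

If S contains a sink, then |S| ≥ 1 + (n − 1)/2 > n/2. Otherwise Lemma 3.5 gives at least (1 − η)Λ active spindles. Since m ≤ (1 + η)Λ, this is at least (1 − 2η)m. By Lemma 3.6 and the choice of η,

$$|S|\ \ge\ (1-2\eta)\,m\,(s/2+3)\ =\ m\,(s/2+2)\ >\ n/2. \qquad ■$$

**Proof of Corollary 3.2.** For (a), apply Theorem 3.1 with a power of two k′ ≥ k/ε. In the Yes case, keep k − 1 of the k′ communities and merge the others with the sinks. A sink has at most (k − 1)(n − 3)/k′ ≤ ε(n − 1) neighbors outside the merged part, so all k parts are (1 − ε)-communities.

For (b), we may assume ε ≤ 2p − 1. Delete the sinks from G. The Yes case is immediate. In a p-community of the remaining graph, each node has at least (2p − 1)·2g ≥ 3 more neighbors inside than outside. Such a set is a community of G, which gives the No case. ■

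## 4 Hardness of Rule Systems

In this section we prove Theorem 3.3. The items will be questions about a hidden assignment, colored by their answers. The main obstacle is that a closed set might involve only a small part of that assignment. We prevent this by encoding the assignment repeatedly.

### 4.1 The Reduction

We reduce from the following problem.

> PROBLEM: **LABEL COVER**
>
> INSTANCE: A bipartite graph with sides U and W, in which all nodes of U have the same positive degree, and a map π_e : {0,1}^b → {0,1}^b for each edge e.
>
> QUESTION: Can the nodes be given labels in {0,1}^b so that every edge e = (u, v), with u ∈ U, is satisfied, meaning that π_e maps the label of u to the label of v?

**Theorem 4.1** ([1, 2, 21]) *For every δ > 0 there is a b for which it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than a δ fraction of the edges.*

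Let θ = η/3 and r = g². Lemmata 4.4 and 4.5 supply positive integers N\* and t that depend only on g, k and θ. Apply Theorem 4.1 with δ = θ/(4gt²), and put

$$K=N^*+(2t+1)b+r+3 .$$

*Variables and constraints.* Take 2t disjoint copies of the LABEL COVER instance. Each node of each copy has b Boolean *label variables*, and we identify the node with this set of variables. Each edge gives a constraint on 2b variables.

Subsection 4.3 adds further variables and constraints, in such a way that every assignment to the label variables extends to one satisfying the added constraints. It also supplies a list of *blocks*, each a set of fewer than N\* added variables. Let X be the set of all variables.

*Items.* The items are all functions q : {0,1}^X → ℤ_k that depend on at most K variables. A *function of Y* is one that depends only on variables in Y.

*Rules.* The tuple (q; q₁, …, q_g) is a rule if its entries are all functions of some Y with |Y| ≤ K for which the following holds. On every assignment to Y that satisfies the constraints lying inside Y, at most one index i has q_i ≠ q.

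*Measure.* Choose a block T and, for i = 1, …, 2t, a node u_i ∈ U in copy i, all uniformly and independently. Then choose a uniformly random function of T ∪ u₁ ∪ … ∪ u_{2t}. Its distribution is μ.

Since K is constant, this takes polynomial time, and μ has a polynomially bounded denominator.

If the LABEL COVER instance is satisfiable, some assignment σ to X satisfies all constraints. Coloring q by q(σ) is then robust. It is balanced because q ↦ q + 1 preserves μ and permutes the color classes cyclically.

For the other direction, fix a closed set B. We will use two kinds of rules.

**(R1)** Let q ∈ B and q₁, …, q_g be functions of Y, where |Y| ≤ K. If the sets of assignments on which the q_i differ from q are pairwise disjoint, then some q_i is in B.

**(R2)** Let q ∈ B and q′ be functions of Y, where |Y| ≤ K. If they agree on all assignments satisfying the constraints inside Y, then q′ ∈ B. This is the rule (q; q′, …, q′).

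### 4.2 Live Sets

Call a set Y ⊆ X, of any size, *live* if B contains a function of Y. Supersets of live sets are live, and X is live.

We twice use the elementary fact that j ≥ 1 distinct tuples remain distinct on some set of at most j − 1 coordinates. To see this, add coordinates one at a time, each separating two tuples that still agree.

**Lemma 4.2** *Every live set has a live subset of at most r variables.*

**Proof.** We may start with a live set Y of at most K variables. Among the functions of Y in B, choose q to be non-zero on as few assignments to Y as possible. Call these assignments a₁, …, a_j. If j ≥ g, then (R1) allows one of the values to be changed to zero. Hence j < g. If j = 0, the empty set is live, so assume j ≥ 1.

Choose Y₀ ⊆ Y, with fewer than j variables, on which the a_i are distinct. Given sets Y₁, …, Y_j with Y₀ ⊆ Y_i ⊆ Y, consider the function that has value q(a_i) on assignments agreeing with a_i on Y_i, and value zero elsewhere. It is well defined by the choice of Y₀, and it equals q when every Y_i is Y. Choose the Y_i of least total size for which it belongs to B.

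Removing a variable x ∈ Y_i − Y₀ from Y_i changes the function only on assignments that differ from a_i, within Y_i, exactly at x. For fixed i and different x, these sets of assignments are disjoint. By (R1) and minimality, |Y_i − Y₀| < g. The union of the Y_i is therefore a live set of at most (g − 1) + (g − 1)² ≤ r variables. ■

**Lemma 4.3** *Suppose that a constraint expresses a variable x as a function of a set Z of at most two other variables. If Y ∪ {x} is live, then Y ∪ Z is live.*

**Proof.** By Lemma 4.2, B contains a function of at most r variables of Y ∪ {x}. Substitute the expression for x into it. At most r + 3 ≤ K variables are involved, so the result is in B by (R2). ■

To *add a circuit* means to add a new variable for each gate, with a constraint expressing it as a function of at most two inputs or earlier gates. Applying Lemma 4.3 from the last gate to the first, we can replace the output of a circuit in a live set by all of its inputs. This works for circuits of any size.

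### 4.3 Choosing the Blocks

**Lemma 4.4** *There is a constant N\*, depending only on g and θ, for which the added variables, constraints and blocks can be constructed in polynomial time so that, for every closed set B, at least a 1 − θ fraction of the blocks are live.*

**Proof.** We first describe one encoding step. It takes a number N ≥ N\* and a set D of at most N variables, and produces a list of sets called the *children* of D. Implicit constants depend only on g.

*Encoding.* Let ℓ = 10r. Let F be the smallest field of characteristic two with more than rℓ⌈N^{1/ℓ}⌉ elements, so that |F| = O(N^{1/ℓ}). Fix H ⊆ F of size ⌈N^{1/ℓ}⌉, and assign distinct points z_x ∈ H^ℓ to the variables x ∈ D.

An assignment to D determines a polynomial P : F^ℓ → F of degree less than |H| in each variable, with P(z_x) = x and P = 0 on the rest of H^ℓ. In a fixed basis of F over GF(2), each bit of each value P(z) is a parity of variables of D. Add a circuit for each such bit, and call the outputs the *code bits at z*.

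*Decoding.* For every x ∈ D and all v₁, …, v_r ∈ F^ℓ, consider the curve

$$\gamma(\tau)=z_x+\tau v_1+\dots+\tau^r v_r .$$

The polynomial P(γ(τ)) has degree at most rℓ(|H| − 1) ≤ |F| − 2. By interpolation, x = P(γ(0)) is a fixed parity of the code bits at the points γ(τ), τ ≠ 0. Add a circuit computing this parity, and a constraint that x equals its output. Every assignment to D extends to satisfy all these constraints.

*Children.* Let Ω = (F^ℓ)^r be the set of r-tuples of points, and identify it with a field of the same size. Let M = ⌈N^{1/4}⌉ and fix distinct ω₁, …, ω_M ∈ Ω. For each pair (ξ, ζ) ∈ Ω² there is one child, consisting of the code bits at all points of the tuples ξ + ζω₁, …, ξ + ζω_M.

If N\* is large enough, a child has at most Mr log₂|F| ≤ √N variables. The number of children and the work of the step are at most N^C, for a constant C.

*Most children of a live set are live.* Suppose that D is live. Call a tuple in Ω live if the code bits at its points form a live set, and let ρ be the fraction of live tuples. We claim that

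$$\rho\ \ge\ (r|F|)^{-r}. \tag{3}$$

By Lemma 4.2, D has a live subset {x₁, …, x_j} with j ≤ r. If j = 0, every set is live. Otherwise choose independent uniformly random curves γ₁, …, γ_j for these variables. By Lemma 4.3 and the decoding circuits, the code bits at all the points γ_i(τ), τ ≠ 0, form a live set. By Lemma 4.2 again, there are r distinct pairs (i, τ) whose points form a live tuple. Here we add arbitrary pairs if fewer than r are needed.

This holds for every choice of the curves. There are at most (r|F|)^r choices of pairs. For each fixed choice, the resulting tuple is uniform in Ω, because the values of a random curve at up to r distinct non-zero arguments are independent and uniform. The union bound gives (3).

The M tuples of a random child are uniform and pairwise independent. By Chebyshev's inequality, the probability that none is live is at most

$$\frac1{M\rho}=O(N^{1/10-1/4})\le N^{-1/10},$$

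again for large enough N\*.

*Iteration.* Let N₀ be the larger of N\* and the number of label variables, and let N_{i+1} = √N_i. Level 0 consists of the set of all label variables. As long as N_i ≥ N\*, apply the step with N = N_i to every set of level i, and let their children form level i + 1. The sets of the last level, listed with multiplicity, are the blocks. Each consists of fewer than N\* added variables. Since ∏ N_i^C ≤ N₀^{2C}, the construction takes polynomial time.

Every added variable is a gate. Starting with the live set X and eliminating the gates in reverse order of creation shows that the level-0 set is live. A uniform block is obtained by choosing a uniform child at each level. It fails to be live with probability at most

$$\sum_{i:\,N_i\ge N^*}N_i^{-1/10}\ \le\ \sum_{j\ge0}(N^*)^{-2^j/10},$$

which is at most θ for large enough N\*. ■

### 4.4 From a Closed Set to a Labeling

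The *average sensitivity* of a Boolean function on a cube is the expected number of single-bit changes that alter its value at a uniform point. We use Friedgut's theorem [13]: for all I, ν > 0 there is a t such that every Boolean function of average sensitivity at most I agrees, outside a ν fraction of the cube, with a Boolean function of at most t coordinates. The number t does not depend on the dimension.

**Lemma 4.5** *There is a t, depending only on g, k and θ, with the following property. Suppose that |Y| ≤ K and that B contains at most a 1 − θ fraction of the functions of Y. Then there are a set J of at most t assignments to Y and a map φ : J → ℤ_k such that no function of Y in B agrees with φ on all of J.*

**Proof.** Write k = 2^κ. Represent a function of Y by its table, a string of κ·2^{|Y|} bits. Let A be the set of tables of members of B. By (R1), a table in A has fewer than g entries at which a change can take it out of A. It therefore has at most κg neighbors outside A in the cube, and the indicator of A has average sensitivity at most 2κg.

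Let β = 2^{−κg}. Apply Friedgut's theorem with I = 2κg and ν = βθ/2, and divide the cube into subcubes by fixing the resulting coordinates.

Suppose that a subcube of dimension D meets A. The intersection induces a subgraph of minimum degree at least D − κg. A non-empty subgraph of a cube with minimum degree j has at least 2^j nodes, by induction on j after splitting along a coordinate on which it varies. Hence A has density ρ ≥ β in this subcube. A constant function then differs from the indicator of A on at least a min(ρ, 1 − ρ) ≥ β(1 − ρ) fraction of the subcube.

If every subcube met A, the total error would be at least βθ > ν. So some subcube misses A. Let J consist of the table entries containing its fixed bits, and let φ be any values consistent with those bits. ■

**Lemma 4.6** *If μ(B) < 1 − η, then some labeling satisfies at least a θ/(2gt²) fraction of the edges.*

**Proof.** Call a choice (T, u₁, …, u_{2t}) *deficient* if T is live and B contains at most a 1 − θ fraction of the functions of Y = T ∪ u₁ ∪ … ∪ u_{2t}. By Lemma 4.4,

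$$\mu(B)\ \ge\ 1-2\theta-\Pr[\text{deficient}].$$

Since η = 3θ, more than a θ fraction of the choices are deficient. For each of them, fix J and φ as in Lemma 4.5. The set J is non-empty because Y is live.

View an assignment to Y as a tuple consisting of an assignment to T and 2t labels. At most t − 1 of these coordinates suffice to distinguish the members of J. Thus at least half of the indices i are *free*, meaning that the members of J remain distinct when the label of u_i is deleted.

By averaging, we can fix an index i, a live block T and all u_j with j ≠ i so that the following holds. For every u in some set U′ of at least θ|U|/2 nodes, the choice with u_i = u is deficient and i is free.

Let Z be the union of T and the fixed u_j, and choose a function q₀ ∈ B of T. From now on we work in copy i. For u ∈ U′, write J_u and φ_u for the objects fixed above. The members of J_u are pairs (y, a), where y is an assignment to Z and a is a label of u. Their first components are distinct.

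*Lists for W.* Let v ∈ W. Call a set of at most t assignments to Z ∪ v *critical* if some function of Z ∪ v that differs from q₀ only on this set is not in B. Critical sets are non-empty, and by (R1) no g of them are pairwise disjoint. Let M_v be the union of a maximal family of pairwise disjoint critical sets. Then |M_v| < gt, and M_v meets every critical set.

*Consistency.* Let e = (u, v) be an edge with u ∈ U′. Define a function q of Z ∪ v by

$$q(y,\pi_e(a))=\varphi_u(y,a)\quad\text{for }(y,a)\in J_u,$$

and let q agree with q₀ elsewhere. This is well defined because the components y are distinct.

Suppose that q ∈ B. The function q′(y, a) = q(y, π_e(a)) of Z ∪ u agrees with q whenever the constraint of e holds, and |Z ∪ u ∪ v| ≤ K. By (R2), q′ ∈ B. But q′ agrees with φ_u on J_u, a contradiction. Hence the set {(y, π_e(a)) : (y, a) ∈ J_u} is critical, and it meets M_v.

*Labeling.* Give each u ∈ U′ the label of a random member of J_u, and each v the label of a random member of M_v, independently. Label the other nodes of U, and nodes v with M_v empty, arbitrarily. Each edge at U′ is satisfied with probability at least 1/(gt²). These edges make up at least a θ/2 fraction of all edges, since the nodes of U have equal degrees. ■

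**Proof of Theorem 3.3.** Satisfiable instances give balanced robust colorings, as shown in Subsection 4.1. If no labeling satisfies more than a δ = θ/(4gt²) fraction of the edges, then every closed set has measure at least 1 − η by Lemma 4.6. ■

## 5 Communities Below One Half

We now show that one half cannot be replaced by a smaller constant independent of ε. In this section edges may have positive rational weights. The algorithm, given in Figure 1, combines spectral partitioning with a cut improvement step in the style of Lang and Rao [17]. Both ingredients are standard.

**Theorem 5.1** *Let 0 < p < 1/2 be rational, and let 0 < ε ≤ (1 − 2p)²/16. If G has two disjoint (1 − ε)-communities, then a partition of G into two p-communities can be found in polynomial time.*

```
Two_Communities(G(V,E), p)
    Let α = 1 − 2p
    Find a cut (S1, S2) of conductance below α by a spectral sweep
    For i = 1, 2
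        Let Ai ⊆ Si minimize c(Ai, V − Ai) + α·vol(Si − Ai)
    While some u outside A1 ∪ A2 has w(u, A1) ≥ p·d(u)
        Add u to A1
    Return A1 and V − A1
```

Figure 1: Finding two p-communities for p < 1/2.

**Lemma 5.2** *Let α = 1 − 2p, and suppose that c(S, V − S) < α·vol(S). Any A ⊆ S minimizing c(A, V − A) + α·vol(S − A) is a p-community, and such a set can be found with one minimum cut.*

**Proof.** Contract V − S into a sink, and join an artificial source to each u ∈ S with capacity α·d(u). The objective is the value of the corresponding cut.

The set S has a smaller value than the empty set, so A is non-empty. Removing a node u from A cannot lower the objective, so

$$w(u,A)-w(u,V-A)+\alpha\, d(u)\ \ge\ 0 .$$

This says that w(u, A) ≥ p·d(u). ■

**Proof of Theorem 5.1.** Of the two promised communities, the one of smaller volume defines a cut of conductance at most ε. By Cheeger's inequality [9], the second eigenvalue λ₂ of the normalized Laplacian is at most 2ε, and a sweep over its eigenvector gives a cut of conductance at most √(2λ₂). Allowing for numerical error, we obtain conductance at most 3√ε < α in polynomial time.

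Lemma 5.2 applies to both sides of this cut, so A₁ and A₂ are disjoint p-communities. The last loop keeps A₁ a p-community. When it ends, every node outside A₁ ∪ A₂ has more than a 1 − p ≥ p fraction of its weight in V − A₁. Every node of A₂ has at least a p fraction in A₂. Hence V − A₁ is a p-community too. ■

## 6 Conclusions

For partitions into two p-communities, a sufficiently strong constant promise makes the problem polynomial when p < 1/2. When p ≥ 1/2, the problem is NP-hard under every such promise. The definition of a Web community thus lies exactly at the point where the problem becomes intractable. Some concession is needed even on graphs with pronounced structure, whether it is the exemption of the source in [12] or a slightly smaller fraction at every node.

The results have limitations. The parameters ε and k are constants, and the size of the reduction grows quickly with them. At p = 1/2 we use three nodes of unbounded degree, and the partition in Corollary 3.2(a) has one large part. Corollary 3.2(b) removes both features only for p > 1/2. Finally, for a fixed small ε we have not determined the complexity of targets between 1/2 − 2√ε and 1/2.
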